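# TellTail: A Short Proof of NP Completeness

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main NP-completeness result of (Hooi et al. 2020), Theorem 3 of their supplement. Two extra nodes turn the adjusted mass of a set into its excess over Turán's bound, so CLIQUE reduces to the problem directly. No hardness result about modularity is used.

The reduction uses parallel edges, just as the earlier proof needs parallel edges or weights. An independent reduction in the last section covers simple graphs as well. Hardness holds for all fixed parameters $\alpha>0$, $z\ge0$ and $\beta$. Membership in NP requires that the sign of a score be computable in polynomial time. Hooi et al. take this for granted, and it is verified below for rational $\alpha$ and $z$.

## TellTail: Definitions and a Bound for $\mu_0$

Graphs are undirected and loopless, and may have parallel edges unless called simple. Consider a graph with node set $V$, $n\ge4$ nodes, $m\ge1$ edges, adjacency matrix $A$ and degree vector $d$. For $S\subseteq V$, let $e(S)$ count the edges inside $S$, and let $d(S)$ be the sum of its degrees. The adjusted mass of $S$ and, for nonempty $S$, its score are

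$$
\tilde e(S)=e(S)-\frac{d(S)^2}{4m},\qquad 
\operatorname{TellTail}(S)=\frac{\tilde e(S)-\mu_0|S|^\alpha}{|S|^\beta}.
$$

Put $B=A-dd^T/(2m)$. Since $2\tilde e(S)=\mathbf 1_S^TB\mathbf 1_S$ and $B\mathbf 1=0$, we have the familiar symmetry

$$
\tilde e(S)=\tilde e(V\setminus S).\tag{1}
$$

The threshold $\mu_0$ is given by Eq. (10) of the supplement. With $s=\lfloor n/2\rfloor$ and $p_r=\binom sr/\binom nr$, it is

$$
\begin{aligned}
\mu_0&=s^{-\alpha}\bigl(p_2S_1+z\sqrt R\bigr),\\
R&=p_2S_2+p_3(S_3-2S_2)+p_4(S_1^2+S_2-S_3)-(p_2S_1)^2,
\end{aligned}
$$

where $S_1=\sum_{i<j}B_{ij}$, $S_2=\sum_{i<j}B_{ij}^2$ and $S_3=\sum_i(\sum_{j\ne i}B_{ij})^2$.[^1] The constant $z=z_{1-\epsilon}$ is an upper normal quantile, so $z\ge0$.

[^1]: Omitting $j=i$ in $S_3$ follows the closed form in Eq. (15) of the supplement. The square root is real because $R$ is the variance of the sum of $B_{ij}$ over the pairs in a uniformly random $s$-set. To see this, expand the square of that sum and group the terms by whether they involve two, three or four nodes.

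Isolated nodes make $\mu_0$ negligible. This idea is due to (Hooi et al. 2020), and the form needed here is proved from scratch.

**Lemma 1 (Padding).** *Fix $\alpha>0$, $z\ge0$ and $\beta$. Given a graph $G$ with $N$ nodes and $m\ge1$ edges, one can add isolated nodes, in time polynomial in $N+m$, to obtain a graph $G'$ such that:*

*(a) if $\tilde e_G(S)>1/5$ for some $S$, then some set has a positive score in $G'$;*

*(b) if $\tilde e_G(S)\le0$ for all $S$, then no set has a positive score in $G'$.*

*Proof.* In any graph with $m$ edges, $S_1=m-\sum_{i<j}d_id_j/(2m)\ge0$ and $\sum_{i,j}|B_{ij}|\le4m$. Hence each of $S_1^2,S_2,S_3$ is at most $(4m)^2$. Dropping the negative terms of $R$ gives $R\le4(4m)^2$, so

$$
0\le\mu_0\le4m(1+2z)s^{-\alpha}.
$$

Fix integers $C\ge20(1+2z)$ and $c\ge\max(1,1/\alpha)$, and pad $G$ to $2(CmN)^c$ nodes. Then $s^\alpha\ge CmN^\alpha$, so $0\le\mu_0N^\alpha\le1/5$. Isolated nodes contribute nothing to $e(S)$, $d(S)$ or $m$. The upper bound therefore gives (a), and the lower bound gives (b). ∎

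## Proof of NP Completeness (Theorem 1)

This section reduces the first of the following problems, which is NP-complete (Karp 1972), to the second.

**Problem 1 (CLIQUE).** *Given a simple graph $H$ on $h$ nodes and an integer $2\le k<h$, does $H$ contain a clique of $k+1$ nodes?*

**Problem 2 (TellTailProb).** *Does some nonempty set of nodes in a given graph have a positive TellTail score?*

The proof in (Hooi et al. 2020) starts instead from the problem of deciding whether some set has positive adjusted mass. Its hardness is imported from (Dinh, Li, and Thai 2015), who give two reductions. The one from PARTITION uses loops and exponentially large weights, tuned so that any imbalance between the two sides of a cut outweighs the loops. The one from MAX-CUT doubles the input graph and uses large edge multiplicities, with a case analysis and error estimates to exclude unbalanced cuts.

The reduction below needs no balancing argument, because the adjusted mass is exactly the quantity in the next lemma. Expressing the clique number through this quadratic bound goes back to (Motzkin and Straus 1965). The lemma is due to (Turán 1941), and its proof is the standard maximum-degree argument of (Erdős 1970).

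**Lemma 2 (Turán's Bound).** *For $k\ge1$, a simple graph on $a$ nodes with no clique of $k+1$ nodes has at most $\frac{k-1}{2k}a^2$ edges.*

*Proof.* Induct on $k$. The claim is trivial if $k=1$ or $a=0$. Otherwise take a node of maximum degree $\Delta$. Its neighborhood has no clique of $k$ nodes, and every edge not inside that neighborhood meets one of the other $a-\Delta$ nodes. So the number of edges is at most

$$
\frac{k-2}{2(k-1)}\Delta^2+(a-\Delta)\Delta
=a\Delta-\frac{k}{2(k-1)}\Delta^2
\le\frac{k-1}{2k}a^2.\qquad∎
$$

**Theorem 1 (NP Completeness).** *Fix $\alpha>0$, $z\ge0$ and $\beta$. TellTailProb, with parallel edges allowed, is NP-hard. It is NP-complete whenever the sign of a score is computable in polynomial time, in particular for rational $\alpha$ and $z$.*

*Proof.* For membership in NP, the certificate is the set $S$. If $z$ and $\alpha=b/q$ are rational, with $b,q$ positive integers, its score is positive exactly when

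$$
\tilde e(S)>0\quad\text{and}\quad \tilde e(S)^q s^b>|S|^b\bigl(p_2S_1+z\sqrt R\bigr)^q.
$$

After expansion, this compares a rational number with a rational multiple of $\sqrt R$. A sign check and one squaring decide it.

For hardness, let $(H,k)$ be an instance of CLIQUE, and set $D=2h(k-1)$ and $m=khD$. Build $G$ from $H$ by adding two nodes:

1. Add a *hub*, joined to each node of $H$ by enough parallel edges to raise that node's degree to $D$. There are now at most $hD$ edges.
2. Add a *leaf*, joined only to the hub, by enough parallel edges to raise the total to $m$.

The graph has $m\le2h^4$ edges. Since $D^2/(4m)=(k-1)/(2k)$, every set $S$ of nodes of $H$ satisfies

$$
\tilde e_G(S)=e_H(S)-\frac{k-1}{2k}|S|^2.\tag{2}
$$

Output the padded graph $G'$ of Lemma 1.

- **Case 1: $H$ has a clique $S$ of $k+1$ nodes.** By (2), $\tilde e_G(S)=(k+1)/(2k)>1/2$. So $G'$ is a yes-instance by Lemma 1(a).

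- **Case 2: $H$ has no such clique.** Choose $S$ of maximum adjusted mass in $G$. By (1), we may assume that it omits the hub. We may then assume that it omits the leaf too, since removing the leaf preserves $e(S)$ and lowers $d(S)$. Now (2) and Lemma 2 give $\tilde e_G(S)\le0$. So $G'$ is a no-instance by Lemma 1(b).

Thus CLIQUE reduces to TellTailProb in polynomial time. ∎

Reading multiplicities as weights gives the same result for weighted graphs, even with polynomially bounded integer weights.

## Proof for Simple Graphs (Theorem 2)

Neither reduction of (Dinh, Li, and Thai 2015) produces simple graphs, and I know of no earlier proof for that case. This section obtains it from the following problem.

**Problem 3 (CUBIC INDEPENDENT SET).** *Given a simple 3-regular graph $H$ on $h$ nodes and an integer $1\le k<h$, does $H$ have an independent set of $k+1$ nodes?*

Problem 3 is equivalent to vertex cover on cubic graphs, which is NP-hard; see (Mohar 2001). The closest earlier construction is that of (DasGupta and Desai 2013), who use the complement of $H$ to prove hardness of modularity at a positive threshold. The complementation, the passage to the smaller side of a cut, and the bound $x-f\le k$ below all appear in their proof. The new step is to add nodes that move the threshold exactly to zero.

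**Theorem 2 (Simple Graphs).** *Under the same assumptions on the parameters, Theorem 1 holds with inputs restricted to simple graphs.*

*Proof.* Only hardness needs proof. Given an instance of Problem 3, put $t=16k-4h$. If $t<0$, greedy selection finds an independent set of size at least $h/4>k$, so we may assume $t\ge0$.

Adding a disjoint $K_4$ to $H$ and increasing $k$ by one changes neither $t$ nor the answer. Do this $t^2+1$ times, keeping the names $H,h,k$, so that $k>t^2$.

Now add $t$ isolated nodes to $H$, and let $G$ be the complement of the result. This is a simple graph with $N=h+t$ nodes and $m\ge1$ edges. The nodes of $H$ have degree $N-4$ in $G$, and the others have degree $N-1$. Put $W=4h+t=16k$.

Let $S$ consist of $x$ nodes of $H$, spanning $f$ edges of $H$, and $y$ other nodes. With $a=x+y$ and $w=4x+y$,

$$
2m=N^2-W,\qquad d(S)=Na-w,\qquad 2e(S)=a^2-a-2f.
$$

The identity $W(Na-w)^2=(N^2-W)(Wa^2-w^2)+(Wa-Nw)^2$ then gives

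$$
2W\tilde e_G(S)=w^2-W(a+2f)-\frac{(Wa-Nw)^2}{2m}.\tag{3}
$$

- **Case 1: $H$ has an independent set $S$ of size $a=k+1$.** Here $f=0$, $w=4a$ and $Wa-Nw=-3ta$. Since $S$ is a clique of $G$, we have $2m\ge ak$. By (3),

$$
32k\,\tilde e_G(S)\ge16a-\frac{9t^2a}{k}\ge7a,
$$

  so $\tilde e_G(S)>7/32>1/5$.

- **Case 2: $H$ has no such set.** Take any $S$. The values of $w$ for $S$ and its complement sum to $W$, so by (1) we may assume $w\le W/2$. Then $x\le2k$ and $8x+y\le W$. Deleting one endpoint of each of the $f$ edges leaves an independent set of $H$, so $x-f\le k$. Hence $x^2\le x(k+f)\le k(x+2f)$, and

$$
w^2=16x^2+(8x+y)y\le W(x+2f)+Wy=W(a+2f).
$$

  By (3), $\tilde e_G(S)\le0$.

Padding keeps $G$ simple, so Lemma 1 completes the polynomial-time reduction. ∎
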